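# A Sharp Polynomial-Time Efficiency Bound for Noisy Independent Component Analysis with Discrete Sources and Random Mixing, under the LWE Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy that can be reached in polynomial time in independent component analysis with Gaussian noise is studied. The sources have a known symmetric distribution on a finite alphabet with nonzero kurtosis, and the unknown mixing matrix has independent normal entries. There are many noisy sensors and a few precise ones, all with known noise variances. The number of sources tends to infinity, and the sample size is any sufficiently large polynomial.

Assuming that the learning with errors (LWE) problem is hard, we prove a bound of Cramér–Rao type for every polynomial-time estimator. It gives explicit constants for the crosstalk and for the loadings of the precise sensors. A two-stage algorithm attains the bound, up to a factor that is arbitrarily close to one when the precise sensors are few enough. If these sensors are also precise enough, exhaustive search has strictly smaller crosstalk, and its error in their loadings is smaller by any prescribed power of the number of sources. Estimators built from the Hermite polynomials of Kawanabe and Murata (2000) reach the bound in the limit of heavy noise.

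## 1 Introduction

In independent component analysis (ICA), a vector $s$ of $m$ independent sources is observed through an unknown linear map, and the map has to be estimated from $T$ observations. For the noise-free model $x=As$ the best possible accuracy is well understood. Amari and Cardoso (1997) described the efficient estimating function, and Chen and Bickel (2006) constructed an efficient estimator. Only one-dimensional score functions are needed, so efficiency costs little computation.

The position is different for the model with Gaussian noise,

$$x=As+\xi .$$

Its likelihood is an integral over all the sources. The exact likelihood methods of Moulines, Cardoso and Gassiat (1997) and Attias (1999) take time exponential in $m$. Kawanabe and Murata (2000) avoided the integral by using estimating functions made of Hermite polynomials, and they left the theoretical comparison of accuracy for later study. Algorithms with polynomial running time and polynomial error bounds were given by Arora et al. (2012), Belkin, Rademacher and Voss (2013) and Goyal, Vempala and Xiao (2014). These results do not say how much accuracy must be given up by an algorithm that cannot afford the likelihood.

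Several kinds of computational lower bound are related to this question. Auddy and Yuan (2023) studied the sample size that low-degree polynomial methods need in noise-free ICA. Servedio (2000) obtained cryptographic gaps in sample complexity for specially constructed learning problems. Bruna et al. (2021), Gupte, Vafa and Vaikuntanathan (2024) and Vafa and Vaikuntanathan (2025) derived the hardness of several problems with Gaussian data from lattice problems. Moitra and Wein (2023) found exact error rates for a testing problem under a strengthened low-degree conjecture, and Ghandali (2026) considered Cramér–Rao bounds within restricted classes of statistics. None of these works determines the asymptotic variance that general polynomial-time estimators can reach in noisy ICA.

In this paper we determine it for one family of sensor arrays. As in the experiments of Kawanabe and Murata, the mixing matrix has independent standard normal entries and the noise variances differ between sensors. The sources have a known symmetric distribution with finite support and nonzero kurtosis; binary signals are an example. There are $n\gg m$ noisy sensors, which together measure each source with noise variance $v$. There are also about $\varepsilon m/\log m$ precise sensors, each with noise variance $\sigma^2=m^{-2c}$. Both variances are known. When $m\to\infty$ and $T$ is a sufficiently large polynomial, the mean square errors per entry are as follows.

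| | crosstalk | loadings of precise sensors |
|---|---|---|
| exhaustive search ($c$ large) | $v/T$ | $\sigma^2/T$ |
| best in polynomial time (under LWE, $\varepsilon$ small) | $\rho_1(v)/T$ | $m\rho_2(v)/T$ |

The constants $\rho_1>v$ and $\rho_2>0$ are explicit rational functions of $v$ and of the minimum mean square error of a single source. The second row is attained by an algorithm. It is a lower bound up to a factor that tends to one as $\varepsilon\to0$.

Thus $\sqrt T$-consistent estimation is easy, but no polynomial-time correction of a consistent estimator is efficient, however large the polynomial sample size is. As far as we know, neither this gap in noisy ICA nor its size was known.

The paper is arranged in the following way. Section 2 fixes the model, the constants and the hardness assumption. Section 3 proves the lower bound, and section 4 gives the algorithm that attains it. Section 5 compares the bound with exhaustive search and with Hermite polynomial methods. The scope of the results is discussed in section 6.

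## 2 Mathematical Preliminaries

### 2.1 The Model and the Loss Functions

Let $\kappa$ be a fixed symmetric distribution with finite support $\mathcal A$, variance one and kurtosis $\gamma=\mathrm E s^4-3\neq0$. Fix $v>0$. For $t=1,\dots,T$ we observe $x(t)=(x_H(t),x_G(t))$, where

$$x_H(t)=Hs(t)+\sqrt{vn}\,\xi_H(t),\qquad x_G(t)=Gs(t)+\sigma\,\xi_G(t). \tag{2.1}$$

The components of $s(t)\in\mathbb R^m$ have distribution $\kappa$. The entries of the noise vectors, of the $n\times m$ matrix $H$ and of the $r\times m$ matrix $G$ are standard normal. All these variables are independent. The mixing matrix $A$ consists of the rows of $H$ followed by those of $G$. An estimator may use $\kappa$, $v$ and $\sigma$, but it does not know $A$.

Throughout the paper $m\to\infty$ and

$$\frac nm\to\infty,\qquad r=\Big\lfloor\frac{\varepsilon m}{\log m}\Big\rfloor,\qquad \sigma=m^{-c},\qquad n^b\le T\le m^{O(1)}, \tag{2.2}$$

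where $\varepsilon>0$, $c>0$ and $b\ge4$ are constants. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $C$ denotes constants that do not depend on $m$.

With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times m$ standard normal matrix are within $\sqrt m+t$ of $\sqrt n$ (Davidson and Szarek, 2001). Hence the least squares estimate $H^+x_H$, where $H^+=(H^{\mathrm T}H)^{-1}H^{\mathrm T}$, equals $s$ plus a noise whose covariance is close to $vI$.

An estimator returns an $m\times(n+r)$ demixing matrix $\widehat W$ and an $r\times m$ matrix $\widehat G$. Its normalized losses are

$$L_1=T\min_P\frac{\|P\widehat WA-I\|_F^2}{m^2},\qquad L_2=\frac Tm\min_P\frac{\|\widehat GP-G\|_F^2}{rm}, \tag{2.3}$$

where $P$ runs over the signed permutation matrices. The first loss measures crosstalk, and the second measures the error in the loadings of the precise sensors.

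### 2.2 The Scalar Channel

Let $y=s+\sqrt v\,\zeta$, with $s\sim\kappa$ and $\zeta\sim N(0,1)$ independent. Put

$$\eta(y)=\mathrm E[s|y],\qquad \psi(y)=\frac{y-\eta(y)}v,\qquad u=s-\eta(y),\qquad D=\mathrm Eu^2 .$$

Differentiating the density of $y$ shows that $-\psi$ is its logarithmic derivative and that $\eta'=\mathrm{Var}(s|y)/v$. Integration by parts then gives $\mathrm E\eta=\mathrm E\psi=0$ and

$$\mathrm E\eta^2=\mathrm E\eta s=1-D,\qquad \mathrm E\eta'=\mathrm E\psi\eta=\mathrm E\psi s=\frac Dv,\qquad \mathrm E\psi'=\mathrm E\psi^2=J\equiv\frac{v-D}{v^2}. \tag{2.4}$$

The function $\eta$ is bounded, so it differs from the best linear estimator, whose error is $v/(1+v)$. Therefore $N\equiv v-(1+v)D$ is positive. The constants of the paper are

$$\rho_1(v)=\frac{v^2(v-D)(1-D)}{N\{(v-D)(1-D)+D^2\}},\qquad \rho_2(v)=\frac{vD(v-D)}{N(v-D+D^2)}. \tag{2.5}$$

They are positive and continuous in $v$. We also use

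$$\lambda_1=J(1-D),\quad \lambda_2=\frac{D^2}{v^2},\quad \alpha=\frac1D-\frac1v,\quad \beta=-\frac D{vJ},\quad f=\alpha\eta+\beta\psi,\quad \chi=\psi-\alpha\eta .$$

A subscript on $\eta,\psi,u,f$ or $\chi$ indicates the source at which it is evaluated.

**Lemma 1** For two independent copies of the scalar channel, let

$$\ell_1=\psi_1\eta_2-\frac{\lambda_2}{\lambda_1}\psi_2\eta_1,\qquad \ell_2=f_1s_2+\eta_1\chi_2=\eta_1(\alpha u_2+\psi_2)+\beta\psi_1s_2 .$$

Then $\mathrm E\ell_1^2=1/\rho_1$ and $\mathrm E\ell_2^2=1/\rho_2$. Moreover $\rho_1=\lambda_1/(\lambda_1^2-\lambda_2^2)>v$, and

$$\mathrm Efs=\frac1{\rho_2},\qquad \mathrm E\chi=\mathrm E\chi'=0,\qquad \mathrm Ef'+\mathrm E\eta'\,\mathrm E\chi s=0 . \tag{2.6}$$

**Proof** By (2.4), $\mathrm E\ell_1^2=\lambda_1-\lambda_2^2/\lambda_1$. Since $\lambda_1-\lambda_2=N/v^2$, this equals $1/\rho_1$. It is smaller than $\lambda_1<1/v$.

Next, $\mathrm E(\alpha u+\psi)^2=\alpha^2D+J=\alpha$ and $\mathrm E(\alpha u+\psi)s=\alpha D+D/v=1$. Hence

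$$\mathrm E\ell_2^2=(1-D)\alpha+\frac{2\beta D}v+\beta^2J=(1-D)\alpha+\frac{\beta D}v=\mathrm Efs .$$

This equals $1/\rho_2$, because $(1-D)(v-D)^2-vD^3=N(v-D+D^2)$. Finally, $\alpha D/v=J$ gives $\mathrm E\chi'=0$, $\mathrm Ef'=J-D/v$ and $\mathrm E\eta'\,\mathrm E\chi s=D^2/v^2-J(1-D)$. The last two quantities add to zero. □

### 2.3 Polynomial-Time Estimators and the LWE Assumption

A polynomial-time estimator is a sequence of randomized Boolean circuits of size polynomial in $m$, which read the data to polynomially many bits. Since $T$ and $n$ are polynomial in $m$, this includes every algorithm whose running time is polynomial in the size of the data. In the simulations below, rounding errors can be made exponentially small, and we omit them from the notation.

**Assumption (LWE)** For every $a>0$ there is a modulus $q=q(d)$, bounded by a polynomial in $d$, with the following property. Let $m$ be polynomial in $d$. Let $z\in\mathbb Z_q^d$ and $Y\in\mathbb Z_q^{d\times m}$ be uniform, and let $e\in\mathbb R^m$ have independent $N(0,d^{-2a})$ entries. Then circuits of polynomial size distinguish

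$$\big(Y,\ z^{\mathrm T}Y/q+e^{\mathrm T}\bmod 1\big)\qquad\text{from}\qquad\big(Y,\ \text{an independent uniform point of }[0,1)^m\big)$$

only with advantage $d^{-\omega(1)}$.

This is the usual decision form of LWE, with polynomial modulus and inverse polynomial noise. Regev (2009) showed that, for suitable prime $q$, a distinguisher gives a quantum algorithm for approximating worst-case lattice problems within polynomial factors. Only Lemma 2 and Theorem 2 use the assumption.

We also need the van Trees inequality (Gill and Levit, 1995). Let $\theta$ have a smooth density $\pi$ on a compact interval, vanishing at both ends. Take $T$ independent observations from a regular family with Fisher information $I(\theta)$. Then every estimator satisfies

$$\mathrm E(\widehat\theta-\theta)^2\ge\big\{T\,\mathrm EI(\theta)+\mathrm E(\pi'/\pi)^2\big\}^{-1}. \tag{2.7}$$

Our families are finite normal mixtures with smoothly varying means, so they are regular.

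## 3 Information Available in Polynomial Time

The argument has three parts. We replace $G$ by a matrix that looks the same to polynomial-time algorithms but transmits little about the sources. We compute the Fisher information after this replacement. We then transfer the resulting bound to the original model.

### 3.1 Lossy Mixing Matrices

**Definition 1** A channel from $s\in\mathcal A^m$ to an output $Z$ has *leakage at most* $\Lambda$ if it has densities $k(z|s)$ with respect to some probability measure $Q$ such that $\int k(z|s)^2\,\mathrm dQ(z)\le e^\Lambda$ for every $s$.

The next construction uses the lossy form of LWE, in which a uniform matrix is replaced by a noisy matrix of low rank (Goldwasser et al., 2010). Passing from uniform matrices modulo one to normal matrices is also a known device; see Vafa and Vaikuntanathan (2025).

**Lemma 2** Assume LWE. There is a random $r\times m$ matrix $\widetilde G$ with the following properties.

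1. Circuits of polynomial size distinguish $\widetilde G$ from a standard normal matrix only with advantage $o(1)$.
2. With probability $1-o(1)$ over its construction, $\widetilde Gs+\sigma\xi_G$ is a function of the output of a channel with leakage at most $6|\mathcal A|\varepsilon m+o(m)$.

**Proof** Take $d=\lfloor\sqrt m\rfloor$ and $a=3c$, so that $d^{-a}\le\sigma$ for large $m$. Let $X\in\mathbb Z_q^{r\times d}$ and $Y\in\mathbb Z_q^{d\times m}$ be uniform. Let $\Xi$ have independent $N(0,d^{-2a})$ entries, and let $G_0$ be a standard normal matrix. Define, entry by entry,

$$U=XY/q+\Xi\bmod 1,\qquad \widetilde G=m^{-3}\big(\lfloor m^3G_0\rfloor+U\big).$$

Applying the assumption to one row at a time shows that $U$ is indistinguishable from a uniform matrix. If $U$ is uniform, the density of an entry of $\widetilde G$ is the normal density averaged over cells of length $m^{-3}$. The total variation distance from a standard normal matrix is then at most $rm\cdot m^{-3}=o(1)$. This proves the first property.

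Write $m^3\widetilde G=M+\Xi$, so that $M\equiv XY/q\pmod 1$. With probability $1-o(1)$, all entries of $M$ are at most $m^4$ in absolute value, and all entries of $\Xi$ are at most $\sigma\sqrt m$ in absolute value. Fix such matrices.

For $z\in\{0,1\}^m$, the vector $Mz\bmod1$ is determined by $Yz\bmod q$, and the entries of $Mz$ lie in $[-m^5,m^5]$. So $Mz$ takes at most $q^dm^{6r}$ values. Every $s\in\mathcal A^m$ is a linear combination of $|\mathcal A|$ such vectors $z$ with fixed coefficients. Hence $Ms$ takes at most $(q^dm^{6r})^{|\mathcal A|}$ values.

The observation is a function of

$$Z=\Big(Ms,\ \frac{\Xi s}{m^3\sigma}+\xi_G\Big).$$

Let $Q$ be the product of the uniform distribution on the values of $Ms$ and the standard normal distribution. The leakage is at most

$$|\mathcal A|(d\log q+6r\log m)+\max_s\frac{|\Xi s|^2}{m^6\sigma^2}.$$

The last term is $O(m^{-2})$, and $d\log q=o(m)$. □

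### 3.2 Fisher Information under Small Leakage

Let $y=s+\sqrt v\,\zeta\in\mathbb R^m$, and let $Z$ be the output of a channel, independent of $y$ given $s$. Let $s^*$ be a second draw from the posterior distribution of $s$ given $(y,Z)$. Put $u=s-\eta(y)$ and $u^*=s^*-\eta(y)$, where $\eta$ acts on each component. Let $\Gamma$ be the $2\times2$ Gram matrix of $u/\sqrt m$ and $u^*/\sqrt m$.

**Lemma 3** If the leakage is $\Lambda=o(m)$, then for each $\delta>0$ the probability of $\|\Gamma-DI\|>\delta$ is exponentially small in $m$.

**Proof** The pairs $(s,y)$ and $(s^*,y)$ have the same distribution. Hoeffding's inequality therefore deals with both diagonal entries.

Let $\pi_y$ be the posterior given $y$ alone, which is a product measure. For fixed $(s,y)$, let $\mathcal B$ be the set of $s^*$ with $|u^{\mathrm T}u^*|>\delta m$. Hoeffding's inequality gives $\pi_y(\mathcal B)\le2e^{-\delta^2m/C}$, uniformly in $(s,y)$.

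Put $\bar k(z)=\sum_{s^*}\pi_y(s^*)k(z|s^*)$, the density of $Z$ given $y$. By the Cauchy–Schwarz inequality, the posterior probability of $\mathcal B$ given $(y,Z)$ is at most

$$\big(2e^{-\delta^2m/C}\big)^{1/2}\ \frac{\{\sum_{s^*}\pi_y(s^*)k(Z|s^*)^2\}^{1/2}}{\bar k(Z)} .$$

Given $y$, the expectation of the fraction is $\int\{\sum\pi_yk^2\}^{1/2}\,\mathrm dQ\le e^{\Lambda/2}$. □

The following is a weighted form of an inequality of Lions and Villani (1995).

**Lemma 4** Let $p$ be a finite positive combination of normal densities on $\mathbb R$ with a common variance. Then

$$\int(1+t^2)\frac{p'^4}{p^2}\,\mathrm dt\le18\int(1+t^2)(p''^2+p'^2)\,\mathrm dt .$$

**Proof** The left side is finite, because $p'/p$ grows at most linearly. By integration by parts it equals

$$\int\frac{p'^2}p\big\{3(1+t^2)p''+2tp'\big\}\,\mathrm dt .$$

Now use $2|t|\le1+t^2$ and the Cauchy–Schwarz inequality. □

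We consider two families indexed by a real parameter $h$. They will turn out to be least favourable for $L_1$ and $L_2$. Below, $e_1,\dots,e_m$ are the coordinate vectors.

*Family 1.* Choose distinct indices $i,j$ uniformly, and put

$$F=e_ie_j^{\mathrm T}-(\lambda_2/\lambda_1)\,e_je_i^{\mathrm T}. \tag{3.1}$$

We observe $y=e^{hF}s+\sqrt v\,\zeta$ and $Z$.

*Family 2.* Choose $j$ uniformly and $g\sim N(0,I_m)$. With $g^\circ=g-g_je_j$, put

$$F=\big(g^\circ e_j^{\mathrm T}+\beta\,e_jg^{\circ\mathrm T}\big)/\sqrt m. \tag{3.2}$$

We observe $y=e^{hF}s+\sqrt v\,\zeta$, the output $Z$, and one further sensor

$$x_0=(g+h\sqrt m\,e_j)^{\mathrm T}s+\sigma\xi_0,\qquad \xi_0\sim N(0,1).$$

The indices and $g$ are independent of everything else and are known to the observer. Let $I_\nu$ be the Fisher information of family $\nu$ at $h=0$, averaged over them.

**Theorem 1** For every $\delta>0$ there is $\varepsilon_1>0$, depending only on $\kappa,v,\delta$, with the following property. If $m\ge1/\varepsilon_1$, the leakage of $Z$ is at most $\varepsilon_1m$, and $e^{-\varepsilon_1m}\le\sigma\le1$, then

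$$|\rho_\nu(v)I_\nu-1|\le\delta,\qquad \nu=1,2 .$$

**Proof** It suffices to prove $I_\nu\to1/\rho_\nu$ along every sequence with $m\to\infty$, leakage $o(m)$, $\sigma\le1$ and $\log(1/\sigma)=o(m)$. We use the fact that the score is the conditional expectation, given the observations, of the score for observed $s$. Note that $\zeta/\sqrt v=\psi-u/v$ at $h=0$.

*Family 1.* The score for observed $s$ is $(\psi-u/v)^{\mathrm T}F(\eta+u)$. Let a bar denote expectation given $(y,Z)$. Then

$$\frac1m\sum_j\mathrm E\,\overline{u_j}^{\,2}=\mathrm E\Gamma_{12},\qquad \frac1{m^2}\sum_{i,j}\mathrm E\,\overline{u_iu_j}^{\,2}=\mathrm E\Gamma_{12}^2 .$$

Both tend to zero by Lemma 3. So for the random indices, the bounded variables $\overline{u_i}$, $\overline{u_j}$ and $\overline{u_iu_j}$ tend to zero in probability. The score therefore differs from $\psi^{\mathrm T}F\eta$ by $o(1)$ in mean square. Lemma 1 gives $I_1\to1/\rho_1$.

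*Family 2, the conditional density of the further sensor.* Put $\tau=\sigma/\sqrt m$ and

$$X=\frac{x_0-g^{\mathrm T}\eta}{\sqrt m}=\frac{g^{\mathrm T}u}{\sqrt m}+\tau\xi_0 .$$

Let $\phi_\tau$ and $\phi$ be the densities of $N(0,\tau^2)$ and $N(0,D)$. For a bounded function $\omega$ of $(s_j,y_j)$, define

$$p_\omega(t)=\mathrm E\big[\omega\,\phi_\tau(t-g^{\mathrm T}u/\sqrt m)\,\big|\,y,Z,g,j\big].$$

We write $p$, $p_s$ and $p_u$ for the cases $\omega=1$, $s_j$ and $u_j$. Thus $p$ is the conditional density of $X$, and $p_s=\eta_jp+p_u$.

We use two posterior draws, in the manner of the projection argument of Diaconis and Freedman (1984). Let $\Phi$ be the density of $N(0,\Gamma+\tau^2I)$ on $\mathbb R^2$, and put $\Psi_k(t)=(\partial_1^k\partial_2^k\Phi)(t,t)$ for $k=0,1,2$. Integration over $g$ gives

$$\Psi_k(t)=\mathrm E_g\Big[\phi_\tau^{(k)}\Big(t-\frac{g^{\mathrm T}u}{\sqrt m}\Big)\phi_\tau^{(k)}\Big(t-\frac{g^{\mathrm T}u^*}{\sqrt m}\Big)\Big],\qquad \mathrm E\,p_\omega^{(k)}(t)^2=\mathrm E[\omega\omega^*\Psi_k(t)], \tag{3.3}$$

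where $\omega^*$ is $\omega$ evaluated at $s^*$.

Let $w(t)=(1+t^2)^3$. The entries of $\Gamma$ are bounded, so the first formula in (3.3) and the Cauchy–Schwarz inequality give $\int w|\Psi_k|\le C\tau^{-5}=e^{o(m)}$ for every $\Gamma$. On the other hand, $\Psi_k\to(\phi^{(k)})^2$ in $L^1(w\,\mathrm dt)$ when $\Gamma+\tau^2I\to DI$. The exceptional probability in Lemma 3 is exponentially small, and hence

$$\mathrm E\int w\,\big|\Psi_k-(\phi^{(k)})^2\big|\,\mathrm dt\to0 .$$

This has three consequences:

$$\mathrm E\int w\,(p_\omega^{(k)})^2\le C,\qquad \mathrm E\int w\,(p_u^{(k)})^2\to0,\qquad \mathrm E\int(p^{(k)}-\phi^{(k)})^2\to0 . \tag{3.4}$$

The first follows directly from (3.3). For the second, the average of $u_ju_j^*$ over $j$ is $\Gamma_{12}$, which is bounded and tends to zero in probability. For the third, expand the square. After integration over $g$, the cross term is the inner product of $\phi^{(k)}$ with the $k$-th derivative of the $N(0,\Gamma_{11}+\tau^2)$ density. This is a constant times $(D+\Gamma_{11}+\tau^2)^{-k-1/2}$, whose expectation tends to $\int(\phi^{(k)})^2$.

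*Family 2, convergence of the score of that sensor.* We claim that

$$\mathrm E\Big(-\frac{p_s'(X)}{p(X)}-\frac{\eta_jX}D\Big)^2=\mathrm E\int\Omega\,\mathrm dt\to0,\qquad \Omega=\frac{\{\eta_j(p'+tp/D)+p_u'\}^2}p . \tag{3.5}$$

Consider the product of the underlying probability with the finite measure $\mathrm dt/(1+t^2)$. Since $\phi'+t\phi/D=0$ and $\phi>0$, (3.4) shows that $(1+t^2)\Omega\to0$ in this measure.

For $a\in\mathcal A$, let $p_{[a]}$ correspond to the indicator of $s_j=a$. Then $p=\sum_ap_{[a]}$ and $p_s=\sum_aa\,p_{[a]}$. The Cauchy–Schwarz inequality gives

$$\Omega\le2\sum_{a\in\mathcal A}a^2\frac{p_{[a]}'^2}{p_{[a]}}+Ct^2p .$$

By Lemma 4 and the first part of (3.4), $\mathrm E\int(1+t^2)\Omega^2\,\mathrm dt\le C$. So $(1+t^2)\Omega$ is bounded in $L^2$ of the product measure. It therefore tends to zero in $L^1$, which is (3.5).

*Family 2, the information.* The score for observed $s$ is

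$$s_j\xi_0/\tau+(\psi-u/v)^{\mathrm T}Fs .$$

The conditional expectation of the first term is $-p_s'(X)/p(X)$. Up to $o(1)$ in mean square, the second term equals

$$\Big(\frac{g^{\mathrm T}\psi}{\sqrt m}-\frac Xv\Big)(\eta_j+u_j)+\beta\Big(\psi_j-\frac{u_j}v\Big)\Big(\frac{g^{\mathrm T}\eta}{\sqrt m}+X\Big).$$

Here only $u_j$ is unobserved. Its conditional expectation $p_u(X)/p(X)$ is bounded, and its mean absolute value $\mathrm E\int|p_u|$ tends to zero by (3.4). The factors multiplying it have bounded fourth moments. Together with (3.5), this shows that the score is, up to $o(1)$ in mean square,

$$\frac1{\sqrt m}\sum_lg_l\big\{\eta_j(\alpha u_l+\psi_l)+\beta\psi_js_l\big\}.$$

The second moment of this sum tends to $\mathrm E\ell_2^2=1/\rho_2$. □

### 3.3 The Lower Bound

**Theorem 2** Assume LWE, and consider the model (2.1), (2.2). For every $\delta>0$ there are $\varepsilon_0>0$ and $K<\infty$, depending only on $\kappa,v,\delta$, with the following property. If $\varepsilon\le\varepsilon_0$, then for all $c>0$ and $b\ge4$, every polynomial-time estimator satisfies

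$$\liminf_{m\to\infty}\mathrm E\min(L_\nu,K)\ge(1-\delta)\rho_\nu(v),\qquad \nu=1,2 . \tag{3.6}$$

**Proof** Choose $v'<v$ close to $v$, $\delta'>0$ small and $K$ large, so that for $\nu=1,2$

$$\Big\{\frac{1+\delta'}{\rho_\nu(v')}+\frac{4\pi^2}K\Big\}^{-1}\ge(1-\delta)\rho_\nu(v). \tag{3.7}$$

Take $\varepsilon_1$ from Theorem 1 for $v'$ and $\delta'$, and set $\varepsilon_0=\varepsilon_1/(7|\mathcal A|)$. In this proof $F$ is formed with the constants for $v'$.

*A test built from the estimator.* We are given an $r\times m$ matrix that is either standard normal or the matrix of Lemma 2. Draw a standard normal $H$.

For $\nu=1$, let $G$ be the given matrix, draw $F$ as in (3.1), and define a flow by $H\mapsto He^{hF}$. For $\nu=2$, form $G$ by replacing a uniformly chosen row $k$ of the given matrix by a new standard normal row $g$. Take $F$ as in (3.2), and define the flow by

$$(H,g)\mapsto(He^{hF},\ g+h\sqrt m\,e_j).$$

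In both cases the flow is a one-parameter group, because it leaves $F$ unchanged. It preserves Lebesgue measure, because $\operatorname{tr}F=0$.

Put $\Delta=\frac12\sqrt{K/T}$. Draw $\theta$ independently with density $\Delta^{-1}\cos^2(\pi\theta/2\Delta)$ on $[-\Delta,\Delta]$. Let $A^\circ$, with blocks $H^\circ$ and $G^\circ$, be the image of $A$ under the flow at time $-\theta$.

Simulate $T$ observations with mixing matrix $A$ and run the estimator on them. From its output, $A^\circ$ and the indices, compute a number $\widehat\theta$ by the following rules.

- For $\nu=2$, take the column of $\pm\widehat G$ nearest to the $j$-th column of $G^\circ$. Subtract $G^\circ_{kj}$ from its $k$-th entry and divide by $\sqrt m$.
- For $\nu=1$, write $\widehat W=(\widehat W_H,\widehat W_G)$. Let $\Pi$ be the orthogonal projection whose kernel is the column space of $\widehat W_G$, and put $M^\circ=\Pi\widehat WA^\circ$. Let $\hat e_l$ be the signed coordinate vector nearest to $M^\circ e_l$. Take $\hat e_i^{\mathrm T}(\Pi\hat e_j-M^\circ e_j)$.

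In both cases $\widehat\theta$ is the resulting number clipped to $[-\Delta,\Delta]$. Clipping does not increase the distance to $\theta$.

The statistic $S=T(\widehat\theta-\theta)^2$ lies in $[0,K]$ and is computed in polynomial time. By Lemma 2, its expectations under the two kinds of input differ by $o(1)$.

*Lossy input.* Fix an input for which the second property of Lemma 2 holds. Condition also on $A^\circ$ and the indices. Since the flow preserves Lebesgue measure, the conditional density of $\theta$ is proportional to the $\cos^2$ density times the normal density of the flowed point. Its logarithmic derivative is that of the $\cos^2$ density, minus $\operatorname{tr}(H^{\mathrm T}HF)$, and minus $\sqrt m\,g_j$ when $\nu=2$. Averaged over the conditioning, its second moment is $\pi^2/\Delta^2+O(n)$.

We next bound the Fisher information of one observation along the flow, at the point $A$. If $v'\|H\|^2\le vn$, then $He^{hF}s+\sqrt{vn}\,\xi_H$ can be generated as

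$$H\big(e^{hF}s+\sqrt{v'}\,\zeta\big)+\text{an independent }N(0,\ vnI-v'HH^{\mathrm T})\text{ vector}.$$

The sensors belonging to the given rows are functions of $Z$. So the observation is obtained from family $\nu$, at noise level $v'$, by a random map that does not depend on $h$. Its information is at most that of the family.

The event $v'\|H\|^2>vn$ has probability exponentially small in $n$. On this event the information is at most its value for observed sources, which is bounded by $\|H\|^2\|F\|_F^2/(vn)+m/\sigma^2$. The contribution of the event is therefore $o(1)$.

By Theorem 1, the average information is at most $(1+\delta')/\rho_\nu(v')+o(1)$. Apply (2.7) conditionally, and then Jensen's inequality. Since $n/T\to0$, (3.7) gives

$$\mathrm ES\ge(1-\delta)\rho_\nu(v)-o(1). \tag{3.8}$$

*Normal input.* Now $A$ and the data follow the model (2.1). They and the output of the estimator are independent of the indices and of $\theta$. We show that

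$$\mathrm ES\le\mathrm E\min(L_\nu,K)+o(1). \tag{3.9}$$

Since $S\le K$, only the event $L_\nu\le K$ has to be considered. Let $P$ attain the minimum in (2.3).

Let $\nu=2$. With probability $1-o(1)$, the $2m$ columns of $\pm G$ are at mutual distance at least one. Both $\|\widehat GP-G\|_F$ and $\|G^\circ-G\|_F$ are $o(1)$. The rule therefore selects the $j$-th column of $\widehat GP$, and

$$S\le\frac Tm(\widehat GP-G)_{kj}^2 .$$

The average of the right side over $k$ and $j$ is $L_2$.

Let $\nu=1$. Put $R=P\widehat WA-I$ and $\widetilde\Pi=P\Pi P^{\mathrm T}$. Then $\|R\|\le m\sqrt{K/T}=o(1)$. Since $\Pi\widehat W_G=0$,

$$M^\circ=\Pi P^{\mathrm T}(I+R)e^{-\theta F}.$$

The projection $\widetilde\Pi$ has trace at least $m-r$. So $\widetilde\Pi_{ll}\ge1-\sqrt{r/m}$ for all but a fraction $\sqrt{r/m}=o(1)$ of the indices $l$. For these indices $|M^\circ e_l-P^{\mathrm T}e_l|=o(1)$, and hence $\hat e_l=P^{\mathrm T}e_l$.

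Suppose that $i$ and $j$ are both such indices. Using $Fe_j=e_i$, we obtain

$$\hat e_i^{\mathrm T}(\Pi\hat e_j-M^\circ e_j)=\theta\,\widetilde\Pi_{ii}-(\widetilde\Pi R)_{ij}+O(\Delta^2+\Delta\|R\|)=\theta-(\widetilde\Pi R)_{ij}+o(T^{-1/2}).$$

Since $\|\widetilde\Pi R\|_F\le\|R\|_F$, the average of $S$ over $i$ and $j$ is at most $L_1+o(1)$, uniformly on the event $L_1\le K$.

This proves (3.9). Together with (3.8) it gives (3.6). □

**Remark** No unbiasedness or regularity is required of the estimator. The bound does not depend on $c$, so making the precise sensors more precise by any polynomial factor does not lower it.

## 4 An Algorithm That Attains the Bound

The algorithm first computes an initial estimator from fourth cumulants, using a small part of the sample. It then makes one correction, based on the functions of Lemma 1, using the rest.

### 4.1 The Initial Estimator

The first stage is a standard eigenvector method for cumulant matrices (Cardoso and Souloumiac, 1993; Belkin, Rademacher and Voss, 2013). We include a proof of the form that we need.

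**Lemma 5** There are constants $C_0$ and $b_0$ such that, if $b\ge b_0$, a matrix $B$ can be computed in polynomial time from $\lceil T/m\rceil$ observations so that

$$\min_P\|B-AP\|\le n^{C_0}/\sqrt T$$

with probability $1-o(1)$.

**Proof** Let $a_j$ be the columns of $A$, and put $\mu_j=a_{1j}^2/|a_j|^2$. With probability $1-o(1)$, the singular values of $A$ lie in $[\sqrt n/2,2\sqrt n]$. The variables $\sqrt{\mu_j}$ are independent and have densities bounded by $C\sqrt n$. By a union bound, the numbers $0,\mu_1,\dots,\mu_m$ are at mutual distance at least $n^{-6}$ with probability $1-o(1)$. Fix such an $A$.

Gaussian noise does not affect fourth cumulants. Hence

$$K_0\equiv\gamma^{-1}\sum_l\mathrm{cum}(x,x^{\mathrm T},x_l,x_l)=\sum_j|a_j|^2a_ja_j^{\mathrm T},\qquad K_1\equiv\gamma^{-1}\mathrm{cum}(x,x^{\mathrm T},x_1,x_1)=\sum_ja_{1j}^2a_ja_j^{\mathrm T}.$$

The matrix $K_0$ has rank $m$, and its nonzero eigenvalues lie in $[n^2/16,16n^2]$. Take its powers on its range. The vectors $o_j=|a_j|K_0^{-1/2}a_j$ are orthonormal, and

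$$K_0^{-1/2}K_1K_0^{-1/2}=\sum_j\mu_jo_jo_j^{\mathrm T}.$$

An eigenvalue decomposition thus gives the $o_j$ up to sign and order. Then $K_0^{1/2}o_j=|a_j|a_j$ determines $a_j$.

Apply these steps to the sample cumulants, keeping the $m$ largest eigenvalues in each decomposition. Each component of $x$ has $L^8$ norm $O(\sqrt n)$, so each sample cumulant has mean square error $O(n^4m/T)$. By Markov's inequality, the errors in $K_0$ and $K_1$ are at most $n^C/\sqrt T$ with probability $1-o(1)$. All the eigenvalues and gaps involved lie between fixed powers of $n$. By the perturbation inequalities of Weyl and of Davis and Kahan, each step multiplies the error by at most a fixed power of $n$, provided that $b$ is large. □

### 4.2 The One-Step Correction

Let $B_H$ and $B_G$ be the blocks of $B$, and put $v_m=v(1-3\sqrt{m/n})^{-2}$, so that $v_m\to v$. In this subsection, the functions and constants of section 2.2 are taken at noise level $v_m$. Angle brackets denote averages over the observations that were not used for $B$.

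1. Compute $W=B_H^+$ and $V=vn\,WW^{\mathrm T}$. For each observation put

$$y=Wx_H+\text{an independent }N(0,\ v_mI-V)\text{ vector}. \tag{4.1}$$

   If $v_mI-V$ is not positive semidefinite, return zero matrices.

2. Compute the matrix $\widehat\Theta$ with entries

$$\widehat\Theta_{ij}=\frac{\lambda_1\langle\psi_i\eta_j\rangle-\lambda_2\langle\psi_j\eta_i\rangle}{\lambda_1^2-\lambda_2^2}\quad(i\ne j),\qquad \widehat\Theta_{ii}=\frac{\langle y_i^2\rangle-1-v_m}2 . \tag{4.2}$$

   Return $\widehat W=((I-\widehat\Theta)W,\ 0)$.

3. For each precise sensor $k$, let $g$ be the corresponding row of $B_G$ and let $x_k$ be its reading. Put

$$U_{kj}=f(y_j)x_k+\eta(y_j)\sum_{l\ne j}g_l\chi(y_l)-g_j\Big\{\mathrm Efs+\tfrac12\mathrm E[f's^2]\,(y_j^2-1-v_m)\Big\}, \tag{4.3}$$

   where the expectations refer to the scalar channel. Return $\widehat G_{kj}=g_j+\langle U_{kj}\rangle/\mathrm Efs$.

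Only matrix operations and one-dimensional integrals occur, so the running time is polynomial.

**Theorem 3** In the model (2.1), (2.2), there is a constant $b_1$ such that, for $b\ge b_1$ and all $\varepsilon,c>0$, this estimator satisfies

$$\mathrm E[L_\nu1_{\mathcal E}]\to\rho_\nu(v),\qquad \nu=1,2,$$

on events $\mathcal E$ of probability $1-o(1)$. In particular, $\limsup\mathrm E\min(L_\nu,K)\le\rho_\nu(v)$ for every $K$.

**Proof** Let $\mathcal E$ be the event on which the bound of Lemma 5 holds, the singular values of $H$ are within $2\sqrt m$ of $\sqrt n$, and $\big|\|G\|_F^2/(rm)-1\big|\le m^{-1/2}$. On this event $V\le v_mI$. We condition on $A$ and on the first part of the sample.

Since $\kappa$ is symmetric, we may relabel the sources so that $P=I$. Then, exactly,

$$y=(I+\Theta)s+\sqrt{v_m}\,\zeta,\qquad x_k=(g+z)^{\mathrm T}s+\sigma\xi_k,$$

where $\Theta=WH-I$, and $\|\Theta\|$ and $|z|$ are at most $n^{C_0}/\sqrt T$.

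The functions in (4.2) and (4.3) and their derivatives have polynomial growth. The first two moments of the statistics are therefore smooth functions of $(\Theta,z)$, and near zero their first and second derivatives are bounded by a fixed power of $n$. For large $b$, we may thus replace each mean by its linear expansion at zero, with error $o(T^{-1/2})$. We may also replace each variance by its value at zero, with error $o(1)$. Both errors are uniform in the indices. The derivative of a mean with respect to $\Theta_{il}$ is obtained by differentiating the statistic in $y_i$, multiplying by $s_l$ and taking the expectation.

*Crosstalk.* For $i\ne j$, (2.4) gives

$$\mathrm E\psi_i\eta_j=\lambda_1\Theta_{ij}+\lambda_2\Theta_{ji}+o(T^{-1/2}).$$

At $\Theta=0$, the variables $\psi_i\eta_j$ and $\psi_j\eta_i$ have variance $\lambda_1$ and covariance $\lambda_2$. Hence $T\,\mathrm E(\widehat\Theta_{ij}-\Theta_{ij})^2\to\rho_1(v)$. The $m$ diagonal entries have mean square error $O(1/T)$. Finally,

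$$\widehat WA-I=(\Theta-\widehat\Theta)(I+\Theta)-\Theta^2,$$

and $\|\Theta\|^2=o(T^{-1/2})$.

*Loadings.* The mean of $U_{kj}$ vanishes at $(\Theta,z)=0$. Its derivative with respect to $z_l$ is $\mathrm Efs$ if $l=j$, and zero otherwise. All its derivatives with respect to $\Theta$ vanish, for the following reasons.

- For $i\ne j$, the derivative with respect to $\Theta_{il}$ is $g_i\mathrm E[\eta_j\chi_i's_l]$. It is zero because $\mathrm E\eta=\mathrm E\chi'=0$.
- For $l\ne j$, the derivative with respect to $\Theta_{jl}$ is $g_l(\mathrm Ef'+\mathrm E\eta'\,\mathrm E\chi s)$. It is zero by (2.6).
- For $\Theta_{jj}$, the first term of (4.3) contributes $g_j\mathrm E[f's^2]$, the second contributes zero, and the third cancels the first.

So $\mathrm E\widehat G_{kj}=g_j+z_j+o(T^{-1/2})$.

At $(\Theta,z)=0$, the statistic $U_{kj}$ is the sum of the terms $g_l(f_js_l+\eta_j\chi_l)$ for $l\ne j$ and of a remainder with variance $O(1+g_j^2)$. These summands are uncorrelated. By Lemma 1,

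$$\mathrm{Var}\,U_{kj}=|g|^2/\rho_2+O(1+g_j^2).$$

Divide by $(\mathrm Efs)^2=\rho_2^{-2}$ and by the sample size $T(1-o(1))$, and average over $k$ and $j$. The mean square error per entry is $(1+o(1))\,m\rho_2(v)/T$.

These calculations use $P=I$ in (2.3). That choice attains the minimum with probability $1-o(1)$. The normalized errors have bounded second moments, by the fourth moment inequality for independent sums, so the remaining event does not affect the limits. □

## 5 Comparison with Other Estimators

### 5.1 Exhaustive Search

**Theorem 4** In the model (2.1), (2.2), for every $\varepsilon>0$ there are constants $b_2$ and $c_2$ with the following property. For $b\ge b_2$ and $c\ge c_2$, an estimator with running time $|\mathcal A|^mm^{O(1)}$ recovers all the vectors $s(t)$, up to one signed permutation, with probability $1-o(1)$. Its losses satisfy

$$L_1\le v+o_P(1),\qquad L_2\le(1+o_P(1))\,\sigma^2/m .$$

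**Proof** Let $h_0$ be the smallest gap in $\mathcal A$. For distinct $s,s^*\in\mathcal A^m$, the components of $G(s-s^*)$ are independent normal variables with variance at least $h_0^2$. Hence

$$\Pr\Big\{\min_{s\ne s^*}|G(s-s^*)|\le m^{-c_1}\Big\}\le|\mathcal A|^{2m}\big(m^{-c_1}/h_0\big)^r .$$

This tends to zero for $c_1=3\varepsilon^{-1}\log|\mathcal A|$.

Compute $B$ as in Lemma 5, and let $\widehat s(t)$ minimize $|x_G(t)-B_Gs|$ over $\mathcal A^m$. With probability $1-o(1)$, we have $|\sigma\xi_G(t)|\le\sigma m$ for all $t$, and $|(B_G-GP)s|\le C\sqrt m\,n^{C_0}/\sqrt T$ for all $s$. If $c\ge c_1+2$ and $b\ge\max(b_0,\,2C_0+2c_1+4)$, both bounds are $o(m^{-c_1})$. Then $\widehat s(t)=P^{\mathrm T}s(t)$ for all $t$.

Regress $x(t)$ on $\widehat s(t)$ to obtain $\widehat H$ and $\widehat G$, and return $\widehat W=(\widehat H^+,0)$. Up to $P$, this agrees with regression on the true sources with probability $1-o(1)$. It is therefore enough to analyse that regression.

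We have $\|T^{-1}\sum_ts(t)s(t)^{\mathrm T}-I\|=o_P(1)$. Given $A$ and the sources, the matrices $\widehat G-G$ and $H^+(\widehat H-H)$ are centred normal. The eigenvalues of their covariance matrices are $(1+o_P(1))\sigma^2/T$ and $(1+o_P(1))v/T$ respectively. Moreover,

$$\widehat H^+H-I=-H^+(\widehat H-H)+O_P(n/T)$$

in operator norm, and $n/T=o(T^{-1/2})$. The law of large numbers gives both bounds. □

Theorems 2, 3 and 4 can be applied to the same model. Choose $\delta$ with $(1-\delta)\rho_1(v)>v$, then $\varepsilon\le\varepsilon_0$, and then $b$ and $c$ large. Under LWE, every polynomial-time estimator then has strictly larger crosstalk risk than exhaustive search. Its risk for the precise loadings exceeds the error of exhaustive search by a factor of order at least $m^{1+2c}$.

### 5.2 Hermite Polynomials

When the noise covariance is $vI$, the $(1,1)$-type and $(3,1)$-type polynomials of Kawanabe and Murata are $y_iy_j$ and $(y_i^3-3vy_i)y_j$. They can be used in the correction of section 4.2. Replace the off-diagonal entries in (4.2) by

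$$\widehat\Theta_{ij}=\frac12\langle y_iy_j\rangle+\frac1{2\gamma}\langle y_j^3y_i-y_i^3y_j\rangle, \tag{5.1}$$

and use $f(y)=y^3-3(1+v_m)y$ and $\chi=0$ in (4.3). We call the result the Hermite estimator. It uses their polynomials, but it is not identical to their algorithm.

**Corollary 5** Put $\bar v=1+v$, and let $\gamma_6$ be the sixth cumulant of $\kappa$. Theorem 3 holds for the Hermite estimator with $\rho_\nu$ replaced by

$$\rho_1^H=\frac{\bar v^2}4+\frac{6\bar v^4+9\gamma\bar v^2+\gamma_6\bar v-\gamma^2}{2\gamma^2},\qquad \rho_2^H=\frac{6\bar v^3+9\gamma\bar v+\gamma_6}{\gamma^2}.$$

For $\nu=1,2$, the ratio $\rho_\nu^H/\rho_\nu$ tends to one as $v\to\infty$ and to infinity as $v\to0$.

**Proof** To first order, the two averages in (5.1) have means $\Theta_{ij}+\Theta_{ji}$ and $\gamma(\Theta_{ij}-\Theta_{ji})$. At $\Theta=0$ they are uncorrelated, since one is symmetric in $i,j$ and the other is antisymmetric. The new $f$ satisfies $\mathrm Ef'=0$ and $\mathrm Efs=\gamma$. So the proof of Theorem 3 applies, and it gives

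$$\rho_1^H=\frac{\bar v^2}4+\frac{\bar v\,\mathrm Ey^6-(\mathrm Ey^4)^2}{2\gamma^2},\qquad \rho_2^H=\frac{\mathrm Ef^2}{\gamma^2}.$$

The stated formulas follow from $\mathrm Ey^4=3\bar v^2+\gamma$ and $\mathrm Ey^6=15\bar v^3+15\gamma\bar v+\gamma_6$.

For a symmetric bounded source of unit variance, the expansion of Guo et al. (2011) reads

$$D=1-v^{-1}+v^{-2}-(1+\gamma^2/6)v^{-3}+O(v^{-4})\qquad(v\to\infty).$$

Thus $N\sim\gamma^2/(6v^2)$. By (2.5), $\rho_1\sim3v^4/\gamma^2$ and $\rho_2\sim6v^3/\gamma^2$. These are also the leading terms of $\rho_1^H$ and $\rho_2^H$.

As $v\to0$, rounding $y$ to the nearest point of $\mathcal A$ shows that $D=o(v)$. Then $\rho_1\sim v$ and $\rho_2\sim D$ both tend to zero. The Cauchy–Schwarz inequality gives $\rho_1^H\ge1/4$ and $\rho_2^H\ge1$. □

For binary sources with $v=1$, we have $D\approx0.45$. The crosstalk constant is then $1$ for exhaustive search, about $6$ at the polynomial-time bound, and $7.5$ for the Hermite estimator. In heavy noise the Hermite estimator has about $3v^3/\gamma^2$ times the crosstalk of exhaustive search. Under LWE and for small $\varepsilon$, polynomial-time algorithms can remove only a vanishing fraction of this excess.

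## 6 Discussion

We have obtained, under LWE, an efficiency bound for polynomial-time estimators in a noisy ICA model, together with an algorithm that attains it. The proof also explains the form of the bound. The precise sensors determine the sources, but they do so through low-order digits that a polynomial-time algorithm cannot exploit. For such an algorithm, a precise reading is worth as much as its prediction from the noisy sensors plus a normal error of variance $mD$. The functions $\ell_1$ and $\ell_2$ give the efficient scores of this reduced description.

The lower bound covers every polynomial-time approximation to the likelihood, including variational, message-passing and Monte Carlo methods. In noise-free ICA, a consistent estimator is made efficient by one step along the score. In the present model a consistent estimator is available in polynomial time, but no polynomial-time step reaches the accuracy of Theorem 4.

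The results have several restrictions.

- Theorem 2 is conditional on LWE, and it matches Theorem 3 only in the limit $\varepsilon\to0$. We have not proved equality of the constants for a fixed $\varepsilon$.
- The sample size is polynomial in $m$. If $m$ is fixed and $T\to\infty$, exhaustive search costs a constant per observation and there is no such obstruction.
- The lower bound remains valid when $\kappa$ and the noise variances are unknown, but the algorithm of section 4 uses them. We have not shown that the same constants can be reached without this knowledge.
- The finite alphabet is used both in Lemma 2 and in Theorem 4.

It remains to find the exact bound for sources with densities, and for arrays in which the numbers of noisy and precise sensors are both proportional to $m$.
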